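# Anti-concentration of Gaussian Suprema and Order Statistics: Corrected Variance Bounds with Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Giessing (2023) states that the variance of a Gaussian order statistic or supremum determines its concentration function up to absolute constants. The upper bound in that theorem is false, as Vijaykumar (2026) observed, so it cannot be proved at full strength. We show that it fails with every constant, even for centered vectors with unit variances and correlations in $\{0,1/2\}$. We then give short proofs of corrected statements. For every separable Gaussian process with finite supremum, matching lower and upper bounds hold in terms of truncated variances. For exchangeable vectors and homogeneous processes, the original inequality holds with upper constant $\sqrt2$ in place of $\sqrt{12}$. The upper bounds rest on Prékopa's theorem and a geometric series.

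## 1 Introduction

Gaussian concentration limits how far the supremum of a Gaussian process can spread. Gaussian approximation and bootstrap arguments also need a limit on how much of its mass can lie in a short interval. This is measured by Lévy's concentration function
$$
Q(Y,\varepsilon)=\sup_{a\in\mathbb R}\mathbb P\{a\le Y\le a+\varepsilon\},\qquad \varepsilon>0.
$$

Upper bounds for Gaussian maxima with marginal variances bounded away from zero were obtained by Chernozhukov, Chetverikov and Kato (2015), Deng and Zhang (2020), and Chernozhukov and Koike (2026), among others. Kozbur (2021) treats order statistics. Vijaykumar (2026) allows degenerate covariances, with bounds that depend logarithmically on the dimension.

Giessing (2023) proposed a bound that involves only the variance of the statistic. Write
$$
h_\varepsilon(v)=\frac{\varepsilon}{\sqrt{v+\varepsilon^2/12}},\qquad h_\varepsilon(\infty)=0.
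$$
Theorems 1 and 2 of that paper assert that, for all $\varepsilon>0$,
$$
\frac1{\sqrt{12}}\,h_\varepsilon(\operatorname{Var}Y)\le Q(Y,\varepsilon)\le\sqrt{12}\,h_\varepsilon(\operatorname{Var}Y).\tag{1}
$$
In the first theorem, $Y$ is any order statistic of the $X_i$ or of the $|X_i|$, for a Gaussian vector with positive variances and pairwise correlations less than one. In the second, $Y=\sup_u|X_u|<\infty$ for a separable centered Gaussian process. The model for (1) is the theorem of Bobkov and Chistyakov (2015) for log-concave laws.

**The upper bound in (1) is false in both settings.** Counterexamples with widely different marginal variances appear in Vijaykumar (2026, Section 2.3). This paper therefore does not prove the theorem as stated. It proves the lower bound in full, corrected upper bounds under all the original hypotheses, and the original upper bound under symmetry (Sections 2 and 5). It also locates the error and shows that equal variances do not repair it (Section 3). Finally, it characterizes the Gaussian suprema for which an upper bound of the form (1) holds (Section 4).

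The proofs need no formula for the density of an order statistic, no theory of $s$-concave measures, and no quantile representation. In particular, we use no result of Giessing or of Bobkov and Chistyakov without proving it.

## 2 Anti-concentration inequalities for order statistics and suprema

Unless stated otherwise, means are arbitrary and covariances may be singular.

Let $X=(X_1,\dots,X_n)$ be a Gaussian vector with order statistics $X_{(1)}\le\dots\le X_{(n)}$. Its *ranking* $R$ is the permutation with $X_{R(1)}\le\dots\le X_{R(n)}$, where ties are listed by increasing index.

**Theorem 1.** *For every Gaussian vector, every $1\le k\le n$ and every $\varepsilon>0$,*
$$
\frac1{\sqrt{12}}\,h_\varepsilon(\operatorname{Var}X_{(k)})\le Q(X_{(k)},\varepsilon)\le\sqrt2\;\mathbb E\big[h_\varepsilon\big(\operatorname{Var}(X_{(k)}\mid R)\big)\big].
$$
*The same holds for the order statistics of the $|X_i|$, if $R$ records their ranking together with the signs of the $X_i$ (zero counting as positive).*

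The theorems of this section are proved in Section 5. Under symmetry, the conditioning disappears.

**Corollary 1.** *Let $Y$ be an order statistic of an exchangeable Gaussian vector, or of the absolute values of i.i.d. centered Gaussian variables. Then (1) holds with upper constant $\sqrt2$.*

*Proof.* If all coordinates coincide almost surely in the first case, or vanish in the second, then $R$ is constant. Otherwise ties have probability zero. Permuting the coordinates, and in the second case changing their signs, preserves both $Y$ and the law of $X$. These operations act transitively on the values of $R$. Hence $Y$ is independent of $R$, and $\operatorname{Var}(Y\mid R)=\operatorname{Var}Y$. ∎

We turn to a separable Gaussian process $\{X_u:u\in U\}$. Separability is used only to replace $U$, almost surely, by a fixed countable subset in the suprema below.

**Theorem 2.** *Let $Z=\sup_uX_u$ or $Z=\sup_u|X_u|$ for a separable Gaussian process, and assume $Z<\infty$ almost surely. Put $F(t)=\mathbb P\{Z\le t\}$ and*
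$$
v(t)=\operatorname{Var}(Z\mid Z\le t),\qquad V_\varepsilon(Z)=\sup_{t:\,F(t)>0}F(t)\,h_\varepsilon(v(t)).
$$
*Then, for all $\varepsilon>0$,*
$$
\frac1{\sqrt{12}}\,V_\varepsilon(Z)\le Q(Z,\varepsilon)\le\sqrt2\,V_\varepsilon(Z).
$$

**Remark 1.** As $t\to\infty$, the expression $F(t)h_\varepsilon(v(t))$ tends to $h_\varepsilon(\operatorname{Var}Z)$. Thus (1) retains only the level $t=\infty$, and the correction is to take all levels into account.

Call the process *homogeneous* if the following conditions hold:

- $U$ is a compact metric space and the paths are continuous;
- a compact group $\Gamma$ acts continuously and transitively on $U$;
- $(X_{\gamma u})_{u\in U}$ has the same law as $X$ for every $\gamma\in\Gamma$.

**Theorem 3.** *For a homogeneous Gaussian process, $Y=\sup_uX_u$ satisfies (1) with upper constant $\sqrt2$. If the process is also centered, the same holds for $Y=\sup_u|X_u|$.*

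**Remark 2.** This covers continuous stationary fields on tori, continuous isotropic fields on spheres, and the operator norm of a matrix with i.i.d. standard Gaussian entries. It does not cover general stationary processes on an interval.

## 3 Recovering and correcting results from the literature

Equicorrelated vectors are exchangeable, so Corollary 1 justifies the application of (1) to them in Giessing (2023, Section 3).

The general argument in that paper writes the density of $X_{(k)}$ as a sum of log-concave functions. Our Theorem 1 keeps this idea, in the form of conditioning on $R$. The error is in Lemma 7 there, which asserts that sums of $s$-concave functions are $s$-concave for $s<0$. Every $s$-concave function satisfies $f(0)\ge\min\{f(-2),f(2)\}$. However, if $\phi$ is the standard normal density, then $f(x)=\phi(x-2)+\phi(x+2)$ is a sum of two $s$-concave functions and
$$
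f(0)=2e^{-2}\phi(0)<\phi(0)<f(\pm2).
$$

The conclusion fails along with the lemma. Below, all $g_i$ and $g_j'$ are independent standard normal variables. If $Y'$ is an independent copy of $Y$, then for every $a$,
$$
\operatorname{Var}Y=\mathbb E(Y-Y')_+^2\ge\mathbb P\{Y\ge a+1\}\,\mathbb P\{Y\le a\}.\tag{2}
$$

**Example 1** (Vijaykumar, 2026, with explicit numbers). Let $Y=\max\{g_1,g_2/200\}$ and $\varepsilon=1/100$. Then
$$
Q(Y,\varepsilon)\ge\mathbb P\{g_1\le0,\ |g_2|\le1\}>\tfrac13.
$$
By (2), $\operatorname{Var}Y\ge\frac14\mathbb P\{g_1\ge1\}>\frac1{36}$. The right side of (1) is therefore at most $6\sqrt{12}/100<0.21$.

This example uses a nearly degenerate coordinate. The next result shows that excluding such coordinates does not help.

**Proposition 1.** *For every $C>0$ there are $\varepsilon>0$ and a centered Gaussian vector with unit variances and pairwise correlations in $\{0,1/2\}$ such that*
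$$
Q(Y,\varepsilon)>C\,h_\varepsilon(\operatorname{Var}Y)
$$
*for both $Y=\max_iX_i$ and $Y=\max_i|X_i|$.*

*Proof.* Put $b_n=\sqrt{2\log n}$. For $\eta>0$, Mills' ratio gives $n\mathbb P\{g_1>b_n+\eta\}\to0$ and $n\mathbb P\{g_1>b_n-\eta\}\to\infty$. Hence $\max_{i\le n}g_i-b_n\to0$ in probability, and likewise with $-g_i$ in place of $g_i$.

Let $N=\lceil\exp((b_n-1)^2)\rceil$, so that $b_N/\sqrt2=b_n-1+o(1)$. Consider the vector with coordinates
$$
g_1,\ \dots,\ g_n,\quad\frac{g_0+g_1'}{\sqrt2},\ \dots,\ \frac{g_0+g_N'}{\sqrt2}.
$$
Let $Y_n$ be either of its two maxima. Then
$$
Y_n-b_n\longrightarrow L=(\xi/\sqrt2-1)_+\quad\text{in probability},
$$
where $\xi=g_0$ for the signed maximum and $\xi=|g_0|$ for the other. In both cases $\mathbb P\{L=0\}>1/2$ and $\mathbb P\{L>2\}\ge r$, where $r=\mathbb P\{g_0>3\sqrt2\}>0$. Using (2) with $a=b_n+1$, we obtain, for each fixed $\varepsilon>0$,
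$$
\liminf_nQ(Y_n,\varepsilon)\ge\frac12,\qquad\liminf_n\operatorname{Var}Y_n\ge\frac r2.
$$
Choose $\varepsilon$ with $C\varepsilon\sqrt{2/r}<1/2$, and then take $n$ large. ∎

Finite vectors are separable processes, so Proposition 1 contradicts Theorems 1 and 2, Corollary 1 and Remark 2 of Giessing (2023).

With infinitely many coordinates, a single process defeats every constant. The reason is the classical fact that a Gaussian supremum can have an atom; see Tsirelson (1975) and Hoffmann-Jørgensen, Shepp and Dudley (1979).

**Example 2.** Let $Z=\sup_{i\ge3}|g_i|/a_i$, where $a_i=\sqrt{2\log i+4\log\log i}$. The probabilities $p_i=\mathbb P\{|g_i|>a_i\}\le1/(i\log^2i)$ are summable. Thus $Z<\infty$ almost surely and $\mathbb P\{Z\le1\}=\prod_i(1-p_i)>0$.

For $0<c<1$, the probabilities $\mathbb P\{|g_i|>ca_i\}=i^{-c^2+o(1)}$ are not summable, so $Z\ge1$ almost surely by Borel–Cantelli. Hence $Q(Z,\varepsilon)\ge\mathbb P\{Z=1\}>0$ for every $\varepsilon$. But $Z$ is not constant, so $h_\varepsilon(\operatorname{Var}Z)\to0$ as $\varepsilon\to0$.

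## 4 Lower and upper bounds on the best constant

Theorem 2 determines, for each Gaussian supremum, how large the upper constant in (1) has to be.

**Proposition 2.** *In the setting of Theorem 2, suppose $0<\operatorname{Var}Z<\infty$. With the convention $1/0=\infty$, put*
$$
\kappa=\sup_{t:\,F(t)>0}F(t)\sqrt{\frac{\operatorname{Var}Z}{v(t)}}.
$$
*Then*
$$
\frac{\kappa}{\sqrt{12}}\le\sup_{\varepsilon>0}\frac{Q(Z,\varepsilon)}{h_\varepsilon(\operatorname{Var}Z)}\le\sqrt2\,\kappa.
$$

*Proof.* Letting $t\to\infty$ shows that $\kappa\ge1$. For each $t$ with $F(t)>0$,
$$
\sup_{\varepsilon>0}\frac{h_\varepsilon(v(t))}{h_\varepsilon(\operatorname{Var}Z)}=\max\Big\{1,\sqrt{\operatorname{Var}Z/v(t)}\Big\}.
$$
Consequently $\sup_\varepsilon V_\varepsilon(Z)/h_\varepsilon(\operatorname{Var}Z)=\max\{1,\kappa\}=\kappa$. Now apply Theorem 2. ∎

A family of nonconstant Gaussian suprema thus satisfies (1) with some common upper constant if and only if $\kappa$ is bounded on the family.

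## 5 Proofs of Theorems 1–3

### 5.1 Heuristics

Suppose an interval of length $\varepsilon$ has probability $q$. A log-concave tail then shrinks by a factor $1-q$, or faster, with each step of length $\varepsilon$ away from the interval. If both tails do so, the standard deviation is $O(\varepsilon/q)$, which is the desired bound. Such tail comparisons are standard in reliability theory (Barlow and Proschan, 1975). Laws with two log-concave tails are studied by Dümbgen, Kolesnyk and Wilke (2017).

The lower tail of a Gaussian supremum is always log-concave (Borell, 1974), but the upper tail need not be. Theorem 2 removes the upper tail by conditioning. Theorem 1 conditions on a convex set where the statistic is linear, which makes both tails log-concave. Baslingker, Krishnapur and Madiman (2024) use the same restriction to an ordered region for eigenvalues. In Theorem 3, symmetry lets us fix the location of the maximum without changing its law. We implement this with the usual soft-max weights.

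### 5.2 Details

A function $H\ge0$ is *log-concave* if $H(\theta x+(1-\theta)y)\ge H(x)^\theta H(y)^{1-\theta}$ for all $x,y$ and $0<\theta<1$. Indicators of convex sets are log-concave, and the property is preserved by products and pointwise limits.

We use the theorem of Prékopa (1973): *if $H$ is log-concave on $\mathbb R^d\times\mathbb R$ and integrable in its first argument, then $t\mapsto\int H(x,t)\,dx$ is log-concave.* Every Gaussian vector $X$ is an affine image of a standard one, whose density is log-concave. Hence, whenever the expectations are finite,
$$
H\text{ is log-concave}\quad\Longrightarrow\quad t\mapsto\mathbb E\,H(X,t)\text{ is log-concave}.\tag{3}
$$

The first lemma and its smoothing proof are known. They appear in Bobkov and Chistyakov (2015) and in Giessing (2023).

**Lemma 1.** *Every real random variable satisfies $Q(Y,\varepsilon)\ge h_\varepsilon(\operatorname{Var}Y)/\sqrt{12}$.*

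*Proof.* We may assume $\operatorname{Var}Y<\infty$. Let $W$ be the sum of $Y$ and an independent uniform variable on $[0,\varepsilon]$. Its density $\varepsilon^{-1}\mathbb P\{x-\varepsilon\le Y\le x\}$ is at most $M=Q(Y,\varepsilon)/\varepsilon$. Thus $\mathbb P\{|W-\mathbb EW|>x\}\ge1-2Mx$, and
$$
\operatorname{Var}Y+\frac{\varepsilon^2}{12}=\operatorname{Var}W\ge\int_0^{1/(2M)}2x(1-2Mx)\,dx=\frac1{12M^2}.\qquad∎
$$

The second lemma yields all three upper bounds.

**Lemma 2.** *Let $Y$ have a log-concave distribution function $G$, and let $b=a+\varepsilon$. Suppose that either $Y\le b$ almost surely or $-Y$ also has a log-concave distribution function. Then*
$$
q:=\mathbb P\{a\le Y\le b\}\le\sqrt2\,h_\varepsilon(\operatorname{Var}Y).
$$

*Proof.* Assume $q>0$. We claim that
$$
\mathbb P\{Y<a-k\varepsilon\}\le(1-q)^k\,\mathbb P\{Y<a\},\qquad k=0,1,2,\dots\tag{4}
$$
This is clear if $\mathbb P\{Y<a\}=0$. Otherwise $\log G$ is finite and concave near $a$, hence continuous at $a$. So $G(a)=\mathbb P\{Y<a\}$ and $G(b)=G(a)+q$. Log-concavity gives $G(a)^{k+1}\ge G(a-k\varepsilon)G(b)^k$. Since $G(a)/G(b)=1-q/G(b)\le1-q$, this proves (4).

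We also have $\mathbb P\{Y>b+k\varepsilon\}\le(1-q)^k\,\mathbb P\{Y>b\}$, either trivially or by (4) applied to $-Y$. Let $c=(a+b)/2$. Adding the two estimates gives
$$
\mathbb P\{|Y-c|>(j-\tfrac12)\varepsilon\}\le(1-q)^j,\qquad j\ge1.
$$
Splitting the integral below at the points $(j-\frac12)\varepsilon$, we get
$$
\operatorname{Var}Y\le\int_0^\infty2x\,\mathbb P\{|Y-c|>x\}\,dx\le\varepsilon^2\Big(\frac14+\sum_{j\ge1}2j(1-q)^j\Big)=\varepsilon^2\Big(\frac14+\frac2{q^2}-\frac2q\Big).
$$
As $q\le1$, it follows that $\operatorname{Var}Y+\varepsilon^2/12\le2\varepsilon^2/q^2$. ∎

*Proof of Theorem 1.* The lower bound is Lemma 1. Let $Y$ be the order statistic in either version of the theorem. Each event $\{R=r\}$ has the form $\{X\in K_r\}$, where $K_r$ is an intersection of open or closed half-spaces. On this event $Y=\ell_r(X)$ for a linear function $\ell_r$. By (3), both functions
$$
t\mapsto\mathbb P\{X\in K_r,\ \pm\ell_r(X)\le t\}
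$$
are log-concave. If $\mathbb P\{R=r\}>0$, Lemma 2 therefore gives
$$
\mathbb P\{a\le Y\le a+\varepsilon\mid R=r\}\le\sqrt2\,h_\varepsilon\big(\operatorname{Var}(Y\mid R=r)\big).
$$
Average over $r$ and take the supremum over $a$. ∎

*Proof of Theorem 2.* In both cases $Z=\sup_{i\ge1}\xi_i$ almost surely for a jointly Gaussian sequence $(\xi_i)$; for absolute values, include both signs. By (3), each function $t\mapsto\mathbb P\{\xi_1\le t,\dots,\xi_n\le t\}$ is log-concave. So is their pointwise limit $F$.

For $F(t)>0$, let $Z_t$ have the law of $Z$ given $Z\le t$. Its distribution function $\min\{F/F(t),1\}$ is log-concave, and $Z_t\le t$. Lemma 2 with $b=t$ gives
$$
\mathbb P\{t-\varepsilon\le Z\le t\}=F(t)\,\mathbb P\{t-\varepsilon\le Z_t\le t\}\le\sqrt2\,F(t)\,h_\varepsilon(v(t)).
$$
The left side vanishes if $F(t)=0$. In the other direction, Lemma 1 gives
$$
Q(Z,\varepsilon)\ge F(t)\,Q(Z_t,\varepsilon)\ge\frac1{\sqrt{12}}\,F(t)\,h_\varepsilon(v(t)).
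$$
Take the supremum over $t$ in both displays. ∎

*Proof of Theorem 3.* If $X$ is centered and homogeneous, then $(sX_u)$ is homogeneous on $\{\pm1\}\times U$. So it suffices to treat $Y=\sup_uX_u$. By Lemmas 1 and 2, we need only show that $Y$ and $-Y$ have log-concave distribution functions.

Fix $o\in U$, and let $\mu$ be the image of the Haar probability measure under $\gamma\mapsto\gamma o$. This measure is invariant. It charges every nonempty open set, since finitely many translates of such a set cover $U$. For $\beta>0$ put
$$
w_u=\Big(\int e^{\beta(X_v-X_u)}\,d\mu(v)\Big)^{-1},\qquad\text{so that}\quad\int w_u\,d\mu(u)=1.
$$
Given $X$, draw a point of $U$ from $w_u\,d\mu(u)$, and let $Y_\beta$ be the value of $X$ there. By invariance and transitivity, the law of $(X_u,w_u)$ does not depend on $u$. Hence
$$
\mathbb P\{\pm Y_\beta\le t\}=\int\mathbb E\big[w_u\mathbf 1\{\pm X_u\le t\}\big]\,d\mu(u)=\mathbb E\big[w_o\mathbf 1\{\pm X_o\le t\}\big].\tag{5}
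$$

Choose finitely supported probability measures $\mu_m\to\mu$ weakly, and define $w_o^{(m)}$ with $\mu_m$ in place of $\mu$. The logarithm of a sum of exponentials is convex, so $w_o^{(m)}$ is a log-concave function of finitely many coordinates of $X$. By (3), $\mathbb E[w_o^{(m)}\mathbf 1\{\pm X_o\le t\}]$ is log-concave in $t$.

Continuity of the paths gives $w_o^{(m)}\to w_o$. Each $X_o-X_v$ is centered with variance at most $4\operatorname{Var}X_o$, so Jensen's inequality gives
$$
\mathbb E\big(w_o^{(m)}\big)^2\le\int\mathbb E\,e^{2\beta(X_o-X_v)}\,d\mu_m(v)\le e^{8\beta^2\operatorname{Var}X_o}.
$$
The convergence therefore holds in $L^1$, and both functions in (5) are log-concave.

Finally, $Y_\beta\le Y$, and for $\eta>0$,
$$
\mathbb P\{Y_\beta<Y-2\eta\mid X\}\le\frac{e^{-\beta\eta}}{\mu\{v:X_v>Y-\eta\}}\longrightarrow0\qquad(\beta\to\infty).
$$
Thus $Y_\beta\to Y$ in probability. The distribution functions of $\pm Y$ inherit the log-concavity inequality at every triple $x,\ y,\ \theta x+(1-\theta)y$ of continuity points. Any triple can be moved to continuity points by an arbitrarily small common shift to the right. Right-continuity then gives the inequality everywhere. ∎
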